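# ONE-SIDED CLIPPING FOR CUBIC CHANGE DETECTION UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Slowly decaying dependence can defeat spectral methods for cubic change detection while leaving every marginal distribution intact. Covariance bounds charge for all lags of the mixing profile. We ask which lags an optimal procedure must pay for. For bounded marginal densities, they are the lags whose absolute-regularity coefficient exceeds the target accuracy. We determine the minimax error for the cubic tensor, up to logarithms, for every mixing profile and every truncated spectral or coefficient norm. A polynomial-time estimator attains it without knowing the profile. The estimator clips projections from above only, which gives a convex program with a nearly unbiased solution. When the coefficients decay as $k^{-a}$ with $a<1$, a rank-$r$ jump of size $\kappa$ is learned from about $rd^2\kappa^{-1-1/a}$ observations and located to within about $\kappa^{-1-1/a}$. The ordinary unfolding contrast can need polynomially more observations for every $a<3$, including a range where its covariance bound remains valid.

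## 1 INTRODUCTION

A sensor can stick without changing the distribution of any single reading. If a vector in $[-1,1]^d$ is occasionally repeated for $k$ steps, the process can keep its marginals and still mix. Each such run nevertheless adds a nearly rank-one tensor, with norm of order $kd^{3/2}$, to the sum of cubic features. A spectral method cannot tell this tensor from a signal.

Anonymous (2026), cited below as SC, detect cubic changes by truncating the unfolding of a feature contrast. Their Lemma 5.1 bounds its covariance through $\sum_k\sqrt{\beta_X(k)}$, and their concentration theorem assumes geometric decay. For slower decay they offer coupling or thinning, with a gap long enough to make the retained sample nearly independent. The covariance bound charges for every lag, and the gap grows with the dimension. This raises a question: which part of the mixing profile limits the learning of a cubic change?

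We show that, up to logarithms, accuracy $\varepsilon$ costs the independent sample size multiplied by

$$\sup\{(k+1)\beta_X(k):\ k\ge0,\ \beta_X(k)>\varepsilon\},\qquad \beta_X(0)=1 .$$

Lags with smaller coefficients are free, even when those coefficients are not summable. The multiplier does not involve the dimension. For coefficients of order $k^{-a}$, $0<a<1$, and a rank-one jump of size $\kappa$, the segment lengths compare as follows, with logarithms omitted.

| Procedure | Segment length |
|---|---|
| Thinning to a product law (SC, Theorem G.6) | succeeds at $(d^2\kappa^{-2})^{1+1/a}$ |
| Ordinary unfolding contrast (Proposition 5.2) | fails up to $(d^{3/2}\kappa^{-1})^{1+1/a}$ |
| One-sided clipping (Corollary 5.1) | succeeds at $d^2\kappa^{-1-1/a}$ |

The method uses an asymmetry in estimating a norm. An upward error is harmful in any direction, whereas a downward error matters only in the one direction that attains the norm. It therefore suffices to clip projections from above. This operation is concave, so the search over directions is tractable. Its dual deletes a small fraction of the observations. Bounded marginals make the resulting bias small, however the deleted observations were chosen. Averaging and recentering then give an estimator of the whole tensor.

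### 1.1 Related work

Blocking for absolutely regular sequences rests on Berbee (1979). Yu (1994) treats fixed bounded classes under slow mixing, and the exponent $a/(1+a)$ is familiar from that work and from the scalar theory (Rio, 2017). Doukhan et al. (1995) charge failed couplings by their expected frequency, as we do. Deb and Mukherjee (2024) bound empirical processes under nonsummable mixing and show that complexity can dominate dependence. These works analyze empirical averages. In our problem the average is itself suboptimal by a power of the dimension.

Among recent high-dimensional results, Wang et al. (2026) assume stretched-exponential decay. Bastian et al. (2026) allow polynomial mixing, using a coordinatewise bound that pays for coupling the whole sample. Xu et al. (2026) study coordinatewise robust estimation for time series. The matrix inequality of Banna et al. (2016) requires geometric decay. We know of no earlier minimax result for these matrix norms under an arbitrary profile.

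Several of our devices come from robust statistics. Directional trimming is used by Lugosi and Mendelson (2021). Stability of a mean under deletion is the resilience of Steinhardt et al. (2018). Deleting observations to minimize a discrepancy appears in Álvarez-Esteban et al. (2008), and repeated recentering appears in Cherapanamjeri et al. (2019). Our duality is that of soft-margin classification (Bennett and Bredensteiner, 2000). The difference from contamination models is that the harmful observations here obey the marginal tail bound, which makes a least-discrepancy deletion nearly unbiased.

## 2 Cubic representation and mixing profiles

We use the representation of SC. Let $\mu$ be the uniform probability measure on $[-1,1]^d$, $p=d+1$, and $q=\binom{d+3}{3}\le p^3$. The orthonormal Legendre products $\psi_\alpha$, $|\alpha|\le3$, satisfy $|\psi_\alpha|\le3\sqrt3$. Form an index triple from $\alpha_j$ copies of each $j$, padded with zeros. Let $E_\alpha$ be the unit tensor with equal positive entries on the arrangements of this triple. Put

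$$H_3(x)=\sum_\alpha\psi_\alpha(x)E_\alpha,\qquad Y_i=H_3(X_i),\qquad A(f)=\mathbb E_fH_3(X).$$

All marginal densities with respect to $\mu$ are at most $L$, so $\|A(f)\|_{\rm F}\le\sqrt L$. Constants $C$ depend only on $L$, and constants $c$ are absolute.

Polynomials of degree at most three satisfy

$$\|Q\|_{L^u(\mu)}\le(u-1)^{3/2}\|Q\|_{L^2(\mu)},\qquad u\ge2. \tag{1}$$

This is the inequality of Beckner (1992) on a product of two-spheres; see the proof of SC, Lemma G.1. Set $u=\log(e^2Ln)$ and $\Lambda=eu^{3/2}$. For a fixed $V$ with $\|V\|_{\rm F}\le1$, the variable $Z=\langle Y_i,V\rangle$ has $\mathbb E|Z|^u\le\Lambda^u/n$. Hence

$$\mathbb E|Z|\le\Lambda,\qquad \mathbb E(|Z|-\Lambda)_+\le\Lambda/n. \tag{2}$$

Our losses are the norms in the pilot score of SC. Let $[T]$ be either the $p\times p^2$ unfolding $T_{(1)}$ or the diagonal matrix of coefficients $\langle T,E_\alpha\rangle$. Define

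$$\Psi(T)=\Big(\sum_{j\le r}\sigma_j([T])^2\Big)^{1/2},\qquad 
K=\begin{cases}rp^2,&\text{unfolding, }1\le r\le p,\\ r,&\text{coefficients, }1\le r\le q.\end{cases}$$

These include the unfolding operator norm, the largest coefficient, and the Frobenius norm. Since $\Psi\le\|\cdot\|_{\rm F}$, the dual unit ball $\mathcal B$ of $\Psi$ lies in the Frobenius unit ball. Write $\ell=\log(2p^3)$.

The coefficient $\beta_X(k)$ is the largest total variation distance, over $t$, between the joint law of $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+k}$ and the product of their laws. A *profile* is any sequence $1=b_0\ge b_1\ge\cdots\ge0$. A process has profile $b$ if $\beta_X(k)\le b_k$ for all $k\ge1$. Stationarity is not assumed.

## 3 The lags that determine the error

For $x>0$, define

$$R_b(x)=\sup_{k\ge1}\ \min\Big\{b_{k-1},\ \sqrt{xk\,b_{k-1}}\Big\}. \tag{3}$$

This function is nondecreasing. It satisfies $\min(1,\sqrt x)\le R_b(x)\le1$ and $R_b(\lambda x)\le\sqrt\lambda R_b(x)$ for $\lambda\ge1$.

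**Theorem 3.1 (Adaptive estimation under every profile).** *For $n\ge2$ and each norm $\Psi$ above, there is a polynomial-time estimator $\widehat\theta$, depending only on the data, $\Psi$ and $L$, with the following property. For every profile $b$ and every process with that profile and common marginal $f\le L$,*

$$\mathbb E\,\Psi(\widehat\theta-A(f))\le C\log^4(np)\,R_b(K/n). \tag{4}$$

**Theorem 3.2 (Matching lower bounds).** *Let $d\ge2$, let $b$ be any profile, and let $0<\kappa\le cR_b(K/n)$. There is a finite family of stationary processes with profile $b$ and marginals $1/2\le f\le3/2$, whose tensors $D=A(f)-A(1)$ satisfy $\|D\|_{\rm F}=\kappa$ and $\Psi(D)\ge\kappa/\sqrt3$. On average over this family, every estimator $\widehat\theta$ and every unit direction $\widehat V$ based on $n$ observations satisfy*

$$\mathbb E\,\Psi(\widehat\theta-A(f))\ge\kappa/4,\qquad \mathbb E\langle D,\widehat V\rangle\le\kappa/10 .$$

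For $L\ge3/2$, the minimax risk is therefore $R_b(K/n)$ up to logarithms. By (3), $R_b(K/n)\le\varepsilon<1$ holds exactly when

$$n\ge K\varepsilon^{-2}\sup\{kb_{k-1}:b_{k-1}>\varepsilon\},$$

which is the rule stated in the introduction. For $b_k=(k+1)^{-a}$ and $K\le n$,

$$R_b(K/n)\asymp\begin{cases}(K/n)^{a/(1+a)},&0<a<1,\\ (K/n)^{1/2},&a\ge1.\end{cases}$$

The lower bound explains both terms in (3). Suppose a region of probability about $b_{k-1}$ is visited only in runs of length $k$. It then supplies about $nb_{k-1}/k$ distinct observations. Estimating its contribution to the mean has error $\sqrt{Kkb_{k-1}/n}$, and ignoring it has error about $b_{k-1}$. Appendix C gives the construction.

## 4 One-sided clipping and a nearly unbiased mean

Let $I$ be an interval of $m\le n$ observations with common mean $\theta=A(f)$. For a trial center $T$, the minimax theorem gives

$$\max_{V\in\mathcal B}\Big\{\frac1m\sum_{i\in I}\min(\langle Y_i,V\rangle,2\Lambda)-\langle T,V\rangle\Big\}
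=\min_{w\in[0,1]^I}\Big\{\Psi\Big(\frac1m\sum_{i\in I}w_iY_i-T\Big)+\frac{2\Lambda}m\sum_{i\in I}(1-w_i)\Big\}. \tag{5}$$

Here we used $\min(z,2\Lambda)=\min_{0\le w\le1}\{wz+2\Lambda(1-w)\}$. The right side is a convex problem on a cube, with a polynomially bounded Lipschitz constant. Projected subgradient descent solves it to accuracy $1/n$ with polynomially many SVDs. Write $\widehat Y_I(T)=m^{-1}\sum_i w_iY_i$ for the weighted mean at the computed solution.

The analysis involves a cutoff lag that the program does not need to know. Put

$$W_k=\sum_{j=0}^{k-1}b_j\log^3(e/b_j),\qquad F(x)=\min_{1\le k\le n}\big\{\sqrt{xW_k}+\Lambda(xk+b_k)\big\},$$

where terms with $b_j=0$ vanish.

**Lemma 4.1 (Uniform upper deviations and fixed-direction deviations).** *The nonnegative variable*

$$\Delta_I=\sup_{V\in\mathcal B}\Big\{\frac1m\sum_{i\in I}\min(\langle Y_i,V\rangle,2\Lambda)-\langle\theta,V\rangle\Big\}$$

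*has $\mathbb E\Delta_I\le CF(K\ell/m)$. For each fixed $V$ with $\|V\|_{\rm F}\le1$,*

$$\mathbb E\max_{I'}\Big|\sum_{i\in I'}\langle Y_i-\theta,V\rangle\Big|\le CmF(1/m), \tag{6}$$

*where $I'$ ranges over subintervals of $I$. Moreover, $F(x)\le C\log^2(en)R_b(x)$ for $1/n\le x\le1$.*

The proof, in Appendix A, couples blocks of length $k$ to independent copies. Lags below $k$ enter the block covariance. All longer lags enter through the fraction of failed couplings, and clipping limits the cost of each failure without a dimension factor. The lemma gives no uniform control of downward deviations. The next result shows that none is needed.

**Proposition 4.2 (Bounded displacement and small bias).** *For every deterministic $T$,*

$$\Psi(\widehat Y_I(T)-T)\le\Psi(\theta-T)+\Delta_I+1/n,\qquad 
\|\mathbb E\widehat Y_I(T)-\theta\|_{\rm F}\le CF(K\ell/m).$$

*Proof.* Write $\widehat Y=\widehat Y_I(T)$ and $\bar v=m^{-1}\sum_i(1-w_i)$. By (5),

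$$\Psi(\widehat Y-T)+2\Lambda\bar v\le\Psi(\theta-T)+\Delta_I+1/n, \tag{7}$$

which proves the first claim. For fixed $V$ with $\|V\|_{\rm F}\le1$, put $Z_i=\langle Y_i,V\rangle$ and

$$\xi_V=\Big|\frac1m\sum_iZ_i-\langle\theta,V\rangle\Big|+\frac1m\sum_i(|Z_i|-\Lambda)_+ .$$

Equations (2) and (6) give $\mathbb E\xi_V\le CF(1/m)$. For every choice of weights,

$$|\langle\widehat Y-\theta,V\rangle|\le\xi_V+\Lambda\bar v. \tag{8}$$

Choose a deterministic $V_0\in\mathcal B$ with $\langle\theta-T,V_0\rangle=\Psi(\theta-T)$. Then (8) implies $\Psi(\widehat Y-T)\ge\Psi(\theta-T)-\xi_{V_0}-\Lambda\bar v$. Substituting in (7) yields

$$\Lambda\bar v\le\Delta_I+\xi_{V_0}+1/n .$$

Take expectations in (8) and maximize over deterministic unit $V$. □

The bias bound does not depend on how far $T$ is from $\theta$. A poor center increases only the fluctuation, which averaging reduces.

**The estimator.** Set $G=\lceil100\ell\rceil$, $t_*=\lceil\log_2n\rceil$, and $m=\lfloor n/(2Gt_*)\rfloor$. Take $Gt_*$ intervals $I_{t,j}$ of length $m$, separated by gaps of length $m$. Start from $T_0=0$ and iterate

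$$T_t=\frac1G\sum_{j=1}^G\widehat Y_{I_{t,j}}(T_{t-1}),\qquad t=1,\dots,t_* . \tag{9}$$

Return $\widehat\theta=T_{t_*}$, unless $m=0$ or $\Psi(T_{t_*})>2\sqrt L$, in which case return zero. Appendix B shows that each round halves the error until it reaches the level in (4).

## 5 From estimation to change inference

### 5.1 Retained signal and localization

Let the marginal change from $f_0$ to $f_1$ after time $\eta$, with both segments of length at least $2h$, $h\ge2$. Put $D=A(f_1)-A(f_0)$, $\kappa=\|D\|_{\rm F}$, and $\tau_r(D)^2=\sum_{j>r}\sigma_j(D_{(1)})^2$. Let $\Psi$ be the rank-$r$ unfolding norm.

Apply Theorem 3.1 to the first $h$ and the last $h$ observations to obtain $\widehat\theta_0$ and $\widehat\theta_1$. As in SC, truncate the unfolding of $\widehat D=\widehat\theta_1-\widehat\theta_0$ to rank $r$, symmetrize, and normalize to obtain $\widehat V$. Let $\widehat\eta$ minimize

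$$\sum_{i=2h+1}^{t}\big\langle Y_i-\tfrac12(\widehat\theta_0+\widehat\theta_1),\widehat V\big\rangle,\qquad 2h\le t\le n-2h .$$

**Corollary 5.1 (Detection and localization under an arbitrary profile).** *Let $\delta,\rho\in(0,1)$, $g=\kappa\sqrt{1-\rho^2}$, and $\gamma=2C\delta^{-1}\log^4(hp)R_b(rp^2/h)$, with $C$ from (4). The test that rejects when $\Psi(\widehat D)>\gamma$ has size at most $\delta$. If*

$$\tau_r(D)+3\gamma\le\rho\kappa,\qquad 4\gamma\le g,$$

*then with probability at least $1-\delta$ the test rejects and $\langle D,\widehat V\rangle\ge g$. Under the same conditions, every integer $v\ge1$ satisfies*

$$\mathbb P(|\widehat\eta-\eta|\ge v)\le\delta+2b_h+C\log^3(n)\,R_b(1/v)/g .$$

Only the test threshold uses the profile. The direction and location adapt to it.

At fixed confidence, both requirements have matching lower bounds up to logarithms. When $n\asymp h$, Theorem 3.2 shows that $\kappa\gtrsim R_b(rp^2/h)$ is necessary for retaining more than a tenth of the jump, in expectation, over the class $\tau_r(D)^2\le2\kappa^2/3$. Appendix C.3 shows that $\kappa\gtrsim R_b(1/v)$ is necessary for localization to within $v/2$. For $b_k=(k+1)^{-a}$ with $a<1$, these conditions give $h\approx rd^2\kappa^{-1-1/a}$ and $v\approx\kappa^{-1-1/a}$.

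### 5.2 A process that distinguishes the procedures

SC compare two sets of sufficient conditions. Under polynomial mixing the procedures themselves can be separated. Give the ordinary contrast the true location: let $\bar D$ be the mean of the $h$ features after $\eta$ minus the mean of the $h$ features up to $\eta$. Let $V_r$ be its normalized, symmetrized rank-$r$ fit.

**Proposition 5.2 (Failure of the ordinary unfolding contrast).** *Fix $a>0$ and $b_k=(k+1)^{-a}$. Let $d\to\infty$, $f_0=1$, and $D=\kappa u^{\otimes3}$ with $\|u\|_2=1$. Suppose*

$$\log^4(hp)\,R_b(p^2/h)\ll\kappa\ll d^{3/2}h^{-a/(1+a)}. \tag{10}$$

1. *For any test that thresholds $\|\bar D_{(1)}\|_{\rm op}$, the worst-case errors of the two types, over processes with profile $b$, sum to at least $1-o(1)$.*
2. *Some alternative with profile $b$ has $\max_{r\le p}|\langle D,V_r\rangle|=o_{\mathbb P}(\kappa)$.*
3. *The procedure of Corollary 5.1, with $r=1$ and $\delta\to0$ slowly, has vanishing errors and retains $(1-o_{\mathbb P}(1))\kappa$, uniformly over processes with profile $b$.*

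At fixed $\kappa$, condition (10) places $h$ between $d^2$ times logarithms and $d^{3(1+a)/(2a)}$. This range is nonempty precisely when $a<3$. For $2<a<3$, the sum $\sum_k\sqrt{b_k}$ is finite and Lemma 5.1 of SC gives the independent covariance scale. The contrast still fails, because a single long run controls its operator norm. Appendix D proves both results of this section.

## 6 Discussion

With bounded marginals, dependence weaker than the target accuracy can be deleted at a cost that does not grow with dimension, apart from logarithms. One-sided clipping finds a suitable deletion by convex optimization and needs no estimate of the mixing coefficients.

Our logarithmic and confidence factors are not sharp, and those of SC are better under geometric mixing. The lower bounds concern estimation in $\Psi$, learning a direction under a spectral-tail condition, and localization. Testing alone, or estimating an exactly low-rank tensor without a computational constraint, may need fewer observations. We have not determined those rates.

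## A Probability tools and the proof of Lemma 4.1

We use three published results. Throughout, $\varsigma_j$ are independent random signs.

* **Coupling** (Berbee, 1979; Rio, 2017, Chapter 5). Blocks of observations separated by at least $k$ time steps have mutually independent copies with the same individual laws. Each block differs from its copy with probability at most $b_k$.
* **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent tensors $S_j$ and 1-Lipschitz functions $\chi_j$ vanishing at zero,
$$\mathbb E\sup_{V\in\mathcal B}\sum_j\{\chi_j(\langle S_j,V\rangle)-\mathbb E\chi_j(\langle S_j,V\rangle)\}\le2\,\mathbb E\Psi\Big(\sum_j\varsigma_jS_j\Big).$$
* **Matrix Bernstein** (Tropp, 2015, Theorems 6.1.1 and 4.1.1). Consider independent centered matrices of norm at most $U$ whose two dimensions sum to at most $e^\ell$. If both second-moment matrices of their sum have norm at most $v$, its expected norm is at most $\sqrt{2v\ell}+U\ell/3$. For fixed matrices multiplied by random signs, the second term can be omitted.

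### A.1 Block covariance

Fix $V$ with $\|V\|_{\rm F}\le1$ and put $Z_i=\langle Y_i,V\rangle$. Couple $X_{i+j}$ to a copy independent of $X_i$. For $b_j>0$, apply (1) and Hölder's inequality with exponents $u,u,u/(u-2)$, where $u=2+\log(1/b_j)$. This gives

$$|\operatorname{Cov}(Z_i,Z_{i+j})|\le4Lu^3b_j^{1-2/u}\le Cb_j\log^3(e/b_j).$$

The covariance is zero if $b_j=0$.

Split $I$ into consecutive blocks $J$ of length $k$, the last possibly shorter. Couple the odd blocks and the even blocks separately, and mark the copies by a star. Put $S_J=\sum_{i\in J}(Y_i^*-\theta)$. Summing covariances gives

$$\mathbb E\langle S_J,V\rangle^2\le C|J|W_k. \tag{11}$$

For unit vectors $y,z$, the scalar $y^\top[S_J]z$ equals $\langle S_J,V\rangle$ for some $V$ of Frobenius norm at most one. Summing (11) over a basis bounds both second-moment matrices of the unfolding by $Cp^2|J|W_k$. For the diagonal matrix the bound is $C|J|W_k$.

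The norm of $[S_J]$ is at most $Ck\sqrt q$ for the unfolding and $Ck$ for the diagonal matrix. In both cases $\sqrt r\,\|[S_J]\|_{\rm op}\le CKk$. Since $\Psi(T)\le\sqrt r\|[T]\|_{\rm op}$, matrix Bernstein gives, for either parity,

$$\mathbb E\Psi\Big(\sum_J\varsigma_JS_J\Big)\le C\big(\sqrt{mK\ell W_k}+K\ell k\big). \tag{12}$$

### A.2 Uniform upper deviations

Define $\chi_J(z)=\max(z,-2\Lambda|J|)$. For every $V\in\mathcal B$,

$$\sum_{i\in J}\{\min(Z_i,2\Lambda)-\langle\theta,V\rangle\}\le\chi_J(\langle S_J,V\rangle)+5\Lambda|J|\,\mathbf 1\{J\text{ differs from its copy}\}.$$

If the block equals its copy, the left side is at most $\langle S_J,V\rangle$. Otherwise it is at most $3\Lambda|J|$ by (2), while $\chi_J\ge-2\Lambda|J|$.

Because $S_J$ is centered, (2) also gives

$$\mathbb E\chi_J(\langle S_J,V\rangle)=\mathbb E(-\langle S_J,V\rangle-2\Lambda|J|)_+\le\sum_{i\in J}\mathbb E(|Z_i|-\Lambda)_+\le|J|\Lambda/n .$$

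Apply symmetrization, contraction and (12) to each parity. Dividing by $m$ yields

$$\mathbb E\Delta_I\le C\big(\sqrt{K\ell W_k/m}+K\ell k/m\big)+5\Lambda b_k+\Lambda/n .$$

Minimizing over $k$ proves the first assertion.

### A.3 A fixed direction

Every subinterval sum is a difference of two initial sums. An initial sum consists of complete blocks and at most $k$ further terms. Those terms contribute at most $2\Lambda k+\sum_{i\in I}(|Z_i|-\Lambda)_+$.

Replacing the complete blocks by their copies costs at most $\sum_{i\in I}|Z_i-Z_i^*|$. By (2), its mean is at most $2m\Lambda(b_k+1/n)$. Doob's inequality and (11) bound the expected maximum over the copied blocks of either parity by $C\sqrt{mW_k}$. Adding these bounds proves (6).

### A.4 Choice of the cutoff

Let $1/n\le x\le1$, $R=R_b(x)$, and $k=\lfloor R/x\rfloor$. Then $1\le k\le1/x\le n$. Definition (3) implies

$$b_j\le\max\Big\{R,\ \frac{R^2}{x(j+1)}\Big\}\qquad(j\ge0).$$

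The second entry is the larger for $j<k$, and the first is the larger for $j=k$. Therefore

$$b_k\le R,\qquad xk\le R,\qquad x\sum_{j<k}b_j\le R^2\log(en). \tag{13}$$

Each term of $W_k$ with $b_j<1/n$ is at most $C\log^3(en)/n$. Since $b_0=1$, it follows that $W_k\le C\log^3(en)\sum_{j<k}b_j$. Together with $\Lambda\le C\log^{3/2}(en)$, this proves $F(x)\le C\log^2(en)R$. □

## B Contraction and the proof of Theorem 3.1

Suppose $\Psi(a_j)\le\Gamma$ for $j\le G$. Split each matrix $[a_j]$ into its leading $r$ singular components and the remainder. The first part has Frobenius norm at most $\Gamma$, and the second has operator norm at most $\Gamma/\sqrt r$. Applying the second-moment identity to the first parts and the matrix sign inequality to the second parts gives

$$\mathbb E\Psi\Big(\sum_j\varsigma_ja_j\Big)\le(1+\sqrt{2\ell})\sqrt G\,\Gamma\le G\Gamma/4. \tag{14}$$

The last inequality uses $\ell\ge\log16$ and $G\ge100\ell$.

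The final replacement by zero cannot increase the loss, since $\Psi(\theta)\le\sqrt L$. It also bounds the loss by $3\sqrt L$. If $m<K\ell$, then $K/n\ge c\log^{-3}(np)$, and this bound already proves (4). Assume therefore that $x=K\ell/m\le1$.

First replace the intervals $I_{t,j}$ by independent copies. Condition on $T=T_{t-1}$, and put $\Gamma=\Psi(\theta-T)$ and $\widehat Y_j=\widehat Y_{I_{t,j}}(T)$. By Proposition 4.2, radial truncation gives a decomposition

$$\widehat Y_j-T=a_j+a_j',\qquad \Psi(a_j)\le\Gamma,\qquad \Psi(a_j')\le\Delta_{I_{t,j}}+1/n .$$

Symmetrization, (14), Lemma 4.1 and the bias bound yield

$$\mathbb E\Psi(T_t-\theta)\le\frac2G\,\mathbb E\Psi\Big(\sum_j\varsigma_j(\widehat Y_j-T)\Big)+\max_j\|\mathbb E\widehat Y_j-\theta\|_{\rm F}\le\frac\Gamma2+CF(x).$$

After $t_*$ rounds, the expected error is at most $\sqrt L/n+CF(x)$.

The original intervals all equal their copies except with probability $Gt_*b_m$. The cutoff in (13) is at most $1/x\le m$, so $b_m\le R_b(x)$. Since the loss is bounded, the risk under the original law is at most

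$$C\{\log^2(en)+Gt_*\}R_b(x)\le C\log^2(np)R_b(x).$$

Finally, $x\le C\log^3(np)K/n$ gives $R_b(x)\le C\log^{3/2}(np)R_b(K/n)$. This proves (4). □

## C Frozen runs and lower bounds

### C.1 A stationary process

Fix $k\ge1$, $0<\epsilon\le1/2$, and two laws $P_{\rm run}$ and $P_{\rm free}$. Independently mark each integer time as a *start* with probability $\pi$, where $(1-\pi)^k=1-\epsilon$. Then $\epsilon\le k\pi\le2\epsilon$. Attach an independent draw from $P_{\rm run}$ to each start.

If $(i-k,i]$ contains a start, let $X_i$ be the draw attached to the latest one. Otherwise draw $X_i$ independently from $P_{\rm free}$. The process is stationary, with marginal $\epsilon P_{\rm run}+(1-\epsilon)P_{\rm free}$.

Resampling all randomness up to time $t$ produces a future independent of the original past. The observations from $t+j$ onward are unchanged if $j\ge k$. For $j<k$, they are unchanged unless one of the two versions has a start in $(t-k,t]$. Thus

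$$\beta_X(j)\le2\epsilon\,\mathbf 1\{j<k\}. \tag{15}$$

The process has profile $b$ whenever $2\epsilon\le b_{k-1}$. Concatenating independent processes with profile $b$ preserves that profile.

### C.2 Proof of Theorem 3.2

**A tensor subspace.** Consider the $E_\alpha$ with $|\alpha|=3$ and $\alpha_d=0$. There are $\binom{d+1}3\ge q/10$ of them. We choose a subset of size $s$ and call its span $\mathcal L$.

For the coefficient norm, take $s=\min\{r,\binom{d+1}3\}$ of these tensors. Then $\Psi=\|\cdot\|_{\rm F}$ on $\mathcal L$.

For the unfolding norm, take all those involving one of the first $r'=\min(r,d-1)$ variables. Their number is $s\ge r'(d-1)^2/6$. By symmetry, the corresponding $r'$ rows carry at least a third of the squared norm of any $T\in\mathcal L$. In both cases,

$$s\ge K/162,\qquad \Psi(T)\ge\|T\|_{\rm F}/\sqrt3\quad(T\in\mathcal L). \tag{16}$$

**Bounded densities.** Hölder's inequality $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$ and (1) give $\|Q\|_2\le27\|Q\|_1$ for polynomials of degree at most three. Apply the Hahn–Banach theorem in $L^1$ to the functional $Q\mapsto\int Q\,\langle H_3,T\rangle\,d\mu$. For each $T\in\mathcal L$, it gives a function $g_T(x_1,\dots,x_{d-1})$ with $\|g_T\|_\infty\le27\|T\|_{\rm F}$ whose projection through degree three is $\langle H_3,T\rangle$. In particular, $g_T$ is orthogonal to all polynomials of degree at most two.

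Choose $k$ attaining at least half the supremum in $R_b(K/n)$. Put $\epsilon=b_{k-1}/2$ and $t=\kappa/\epsilon$. The assumption on $\kappa$ gives

$$t\le4c,\qquad t^2\le8c^2Kk/(n\epsilon). \tag{17}$$

Let $T$ be uniform on the $2^s$ tensors in $\mathcal L$ with coefficients $\pm t/\sqrt s$. Let $S=\{x:x_d\le-1+2\epsilon\}$. Use the process of Appendix C.1 with

$$P_{\rm run}=(1+g_T)\,\mu(\cdot\mid S),\qquad P_{\rm free}=\mu(\cdot\mid S^c).$$

Its marginal $f=1+\mathbf 1_Sg_T$ lies in $[1/2,3/2]$ when $c$ is small. The coefficients of $f$ involving $x_d$ vanish, because their remaining factor has degree at most two. Hence $D=\epsilon T$ and $\|D\|_{\rm F}=\kappa$.

**Information.** Let $\mathbb P_T$ be the law of the sample, and let $\mathbb P_0$ be its law with $g_T$ replaced by zero. Only the draws attached to starts depend on $T$. The expected number that can affect the sample is at most $(n+k)\pi\le2\epsilon n/k+1$. Data processing and (17) give

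$$\mathrm{KL}(\mathbb P_T\|\mathbb P_0)\le(2\epsilon n/k+1)(27t)^2\le32\cdot27^2c^2K\le s/200 \tag{18}$$

for sufficiently small $c$.

For a fixed unit $V$, the variable $\langle T,V\rangle$ is sub-Gaussian with variance proxy $t^2/s$. The variational formula for relative entropy, used as in Russo and Zou (2016), gives

$$\lambda\,\mathbb E\langle T,\widehat V\rangle\le s/200+\lambda^2t^2/(2s)\qquad(\lambda>0).$$

Optimizing yields $\mathbb E\langle T,\widehat V\rangle\le t/10$. Multiplication by $\epsilon$ proves the direction bound.

Given $\widehat\theta$, let $\widehat T$ be the member of the family minimizing $\Psi(\widehat\theta-A(1)-\epsilon\widehat T)$. The direction bound for $\widehat T/t$ implies

$$\mathbb E\|T-\widehat T\|_{\rm F}\ge\mathbb E\langle T-\widehat T,T/t\rangle\ge9t/10 .$$

The triangle inequality and (16) then give $\mathbb E\Psi(\widehat\theta-A(f))\ge9\kappa/(20\sqrt3)\ge\kappa/4$. □

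### C.3 A two-location bound

Suppose $\kappa\le cR_b(1/v)$, and suppose two admissible change locations are $v$ apart. Use the preceding construction with $n=v$, $K=s=1$, and $T=tE_{3e_1}$. Let the observations before, between and after the two locations form three independent pieces.

The outer pieces are iid, with densities $1$ and $f$ respectively. The middle piece has law $\mathbb P_T$ for the earlier change and $\mathbb P_0$ for the later one. By (18) and Pinsker's inequality, the two data laws are within total variation $1/20$. Every estimator therefore errs by at least $v/2$, with probability at least $19/40$, under one of them.

## D Proofs of the inference results

We need one fact about symmetrization. Let $T$ be symmetric, and let $P_j$ apply its leading rank-$r$ projector in mode $j$. The symmetrized fit is $B=(P_1+P_2+P_3)T/3$. The projectors commute, so

$$\|B\|_{\rm F}^2=\tfrac13\|P_1T\|_{\rm F}^2+\tfrac23\|P_1P_2T\|_{\rm F}^2\ge\tfrac13\|P_1T\|_{\rm F}^2. \tag{19}$$

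### D.1 Proof of Corollary 5.1

By (4) and Markov's inequality, the event

$$\Psi(\widehat\theta_0-A(f_0))+\Psi(\widehat\theta_1-A(f_1))\le\gamma \tag{20}$$

has probability at least $1-\delta$. This proves the size bound. Under the alternative, $\Psi(D)\ge\kappa-\tau_r(D)>3\gamma$, so (20) implies rejection.

For the direction, we follow the optimality argument of SC, Theorem 3.1. Let $M$ and $M_0$ be best rank-$r$ approximations of $\widehat D_{(1)}$ and $D_{(1)}$. Put $z=\|M-D_{(1)}\|_{\rm F}$ and $\tau=\tau_r(D)$. Since $M-M_0$ has rank at most $2r$, on (20) we have

$$z^2-\tau^2\le2\langle(\widehat D-D)_{(1)},M-M_0\rangle\le2\sqrt2\,\gamma(z+\tau).$$

Thus $z\le\rho\kappa$. Symmetrization does not increase the distance to $D$. The fit therefore makes an acute angle with $D$ whose sine is at most $\rho$, and $\langle D,\widehat V\rangle\ge g$.

Equation (19) also gives $|\langle T,\widehat V\rangle|\le\sqrt3\,\Psi(T)$ for every symmetric $T$. On (20), the projected midpoint is therefore estimated to within $\sqrt3\gamma/2\le g/4$.

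Replace the first $h$ observations, the interval $(2h,n-2h]$, and the last $h$ observations by independent copies. This costs probability at most $2b_h$, and the bound for (20) still holds. Condition on the two outer pieces. On (20), the summands defining $\widehat\eta$ have mean at most $-g/4$ before the change and at least $g/4$ after it.

An error of size $t$ thus requires a centered sum of $t$ projections adjacent to $\eta$ to have magnitude at least $gt/4$. By (6) and Markov's inequality, the probability of this for some $t\in[2^jv,2^{j+1}v)$ is at most $CF(1/v)/g$. There are $O(\log n)$ such ranges. Lemma 4.1 completes the proof. □

### D.2 Proof of Proposition 5.2

Part 3 follows from Corollary 5.1 by letting $\delta$ and $\rho$ tend to zero slowly. Since $\kappa$ is bounded, the left side of (10) also implies $p\sqrt{\ell/h}=o(\kappa)$.

Choose $\omega\to\infty$ so slowly that $\omega\le d$ and

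$$k=\lfloor h^{1/(1+a)}/\omega\rfloor\to\infty,\qquad \Gamma=d^{3/2}k/h\gg\kappa .$$

Set $\epsilon=\omega k/h$. Then $2\epsilon k^a\le2\omega^{-a}\to0$, so (15) gives profile $b$. Before $\eta$, use the process of Appendix C.1 with $P_{\rm run}=P_{\rm free}=\mu$. After $\eta$, use independent observations with density $f_1$ for the alternative, or density $1$ for the null.

Condition on the starts. The contrast $\bar D$ is a weighted sum of independent features, with mean $D$ under the alternative and zero under the null. The window is affected by $O_{\mathbb P}(\omega)$ starts. The sum $\sigma^2$ of the squared weights therefore satisfies

$$\sigma^2=O_{\mathbb P}(1/h+\omega k^2/h^2),\qquad \sqrt p\,\sigma=o_{\mathbb P}(\Gamma).$$

The conditional variance in any fixed unit direction is at most $L\sigma^2$.

With probability tending to one, the first half of the pre-change window contains a start, and the first such run lasts its full $k$ steps. Call its value $\xi$, and put $y=(0,\sqrt3\,\xi)$. The tensors $H_3(\xi)$ and $y^{\otimes3}/\sqrt6$ agree on all triples of distinct nonzero indices. Their other $O(d^2)$ coefficients are bounded, so they differ by $O(d)$ in Frobenius norm. Also $\|y\|_2^2/d\to1$ in probability.

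Contract $\bar D$ with $(y/\|y\|_2)^{\otimes3}$. This run contributes $-(6^{-1/2}+o_{\mathbb P}(1))\Gamma$. The remaining terms are independent of $\xi$ and contribute $O_{\mathbb P}(\kappa+\sigma)$. Hence, under both hypotheses,

$$\|\bar D_{(1)}\|_{\rm op}\ge(6^{-1/2}-o_{\mathbb P}(1))\Gamma. \tag{21}$$

The alternative with fully independent observations also has profile $b$. Under it, symmetrization and (12) with block length one give $\|\bar D_{(1)}\|_{\rm op}=(1+o_{\mathbb P}(1))\kappa$. This is of smaller order than the null value in (21), which proves part 1.

For part 2, return to the alternative with frozen runs. Let $B_r$ be the symmetrized rank-$r$ fit of $\bar D$, with projector $P$. Simultaneously for all $r$,

$$|\langle D,B_r\rangle|=\kappa\,|u^\top P\bar D_{(1)}(u\otimes u)|\le\kappa\,\|\bar D_{(1)}(u\otimes u)\|_2\le\kappa\{\kappa+O_{\mathbb P}(\sqrt p\,\sigma)\}=o_{\mathbb P}(\kappa\Gamma).$$

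Equations (19) and (21) give $\min_r\|B_r\|_{\rm F}\ge(18^{-1/2}-o_{\mathbb P}(1))\Gamma$. Dividing proves part 2. □
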